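# Penalizing Arbitrary Constraints Without Inflating Quadratic Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the efficiency gain from a constraint can be kept by an estimator that is never worse than the unconstrained one. For a normal mean with known covariance and quadratic loss, measure risk in units of the largest eigenvalue of the weighted covariance matrix. Suppose that knowing the mean lies in a set $S$ lowers the minimax risk by at least $J$ units at the given noise level and at all higher ones. For a cone, one noise level suffices. We show that some generalized Bayes estimator is nowhere worse than the unconstrained estimator and saves at least $J-68$ units throughout $S$. It saves a positive amount depending only on $J$ as soon as $J>2$, and this threshold is sharp. The set and the dimension are arbitrary. We then consider fixed-dimensional extremum problems that are identified without the constraints, are uniformly locally asymptotically normal, and satisfy the information equality. There, penalized Laplace-type estimators achieve the same bounds for asymptotic risk, with continuous constraints of which an unknown subset is true. The penalties come from least favorable priors and are not in closed form.

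**Keywords:** penalized estimation, Laplace-type estimators, minimax shrinkage, Fisher information

**JEL Codes:** C11, C13, C18

## 1 Introduction

Gallant, Hong, Leung and Li (2020, henceforth GHLL) impose nonlinear constraints by adding a penalty to a quasi-posterior. With adaptive weights, their posterior mean is pointwise as efficient as an oracle that knows which constraints are true. They leave uniform behavior aside and cite the warning of Leeb and Pötscher (2008) that sparse estimators have unbounded risk. Posterior means are not sparse, but Example 3 below shows that they can have the same defect. This raises the question of how close any penalty can come to the oracle if it is not allowed to do harm when the constraints are false.

For $J$ linear constraints on a standard normal mean, the James–Stein estimator does no harm and comes within 2 of the oracle's risk. We show that a bound of this kind holds for every cone, in every dimension, and for every quadratic loss. The benchmark is the exact minimax risk over the constraint set, which is usually unknown. The price of doing no harm is at most 68 times the largest eigenvalue of the weighted covariance matrix. Some gain is available whenever the oracle saves more than twice that eigenvalue, so Stein's threshold does not depend on the geometry of the constraint. The same conclusions hold for an arbitrary set if the oracle's saving persists at all higher noise levels. They can fail completely if it does not.

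In large samples, a local version of this persistence holds automatically. We therefore obtain penalized Laplace-type estimators for arbitrary continuous constraints, including inequalities and constraints with rank-deficient Jacobians. Their asymptotic risk is uniformly no larger than that of the unconstrained estimator, and on the true constraints it is within the same constant of the local minimax risk. This result allows nonsmooth objectives. It requires identification without the constraints, uniform local asymptotic normality, and the information equality.

**Related Literature.** Doing well on a submodel subject to a bound on maximum risk is the problem of Hodges and Lehmann (1952) and Bickel (1983, 1984). We follow Bickel in using the identity of Brown (1971) to restate it in terms of Fisher information. Armstrong et al. (2024) study related tradeoffs for a scalar estimand.

Estimators that dominate the unconstrained one are known for several kinds of target. These include convex sets (Bock, 1982; Kuriki and Takemura, 2000), finite collections of points or subspaces (George, 1986; Bhagwat et al., 2026), sparse vectors (Zhou and Hwang, 2005), and low-rank matrices (Matsuda and Komaki, 2015). The closest econometric work is Hansen (2016), who treats smooth constraints with a full-rank Jacobian and finds the threshold of twice the largest eigenvalue in that case. Cheng et al. (2019) prove uniform dominance for averaged GMM estimators. These constructions are explicit, and for linear or regular constraints they have better constants than ours. Each uses the shape of its target. To our knowledge, no comparison with the constrained minimax risk was available for general sets.

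The threshold 2 also appears in Hardy inequalities for complements of thin sets (Koskela and Zhong, 2003), with constants that depend on the set and the dimension.

**Outline.** Section 2 treats the Gaussian model, and section 3 treats Laplace-type estimators. Section 4 concludes. Appendix A lists notation, and Appendix B gives the proofs.

## 2 Constrained Risk in the Gaussian Model

Let $X\sim N(\theta,tI_K)$, and write $\varphi_t$ for the $N(0,tI_K)$ density. The loss is $|\delta-\theta|_W^2$, where $|x|_W^2=x'Wx$ and $W$ is positive definite with largest eigenvalue 1. Any known nonsingular covariance reduces to this case by a linear transformation. Define the *saving* of an estimator $\delta$ relative to $X$ by

$$
s_t(\theta,\delta)=\operatorname{tr}W-t^{-1}E_\theta|\delta(X)-\theta|_W^2 .
$$

The actual noise level is $t=1$. We want $s_1\geqslant0$ on all of $\mathbb R^K$, which is minimaxity, and $s_1$ large on a constraint set $S$.

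**Example 1.** Let $S$ be the vectors with at most $k$ nonzero entries and $W=I_K$. The minimax risk over $S$ is asymptotic to $2k\log(K/k)$ when $k\to\infty$ and $k/K\to0$ (Donoho et al., 1992). Corollary 1 below attains the finite-sample minimax risk up to a constant, with risk at most $K$ everywhere.

**Example 2.** Let $S$ be defined by homogeneous polynomial equations and inequalities, as with rank, tetrad, and sign restrictions. Such sets, and all unions of them, are cones. They are often neither smooth nor convex.

### 2.1 Assumptions

Our only assumption describes what can be achieved by someone who knows that $\theta\in S$.

**Assumption 1.** *There are a constant $J_0>2$ and a function $J:S\to[J_0,\infty)$ such that, for every $t\geqslant1$ and $\epsilon>0$, some estimator satisfies $s_t(\theta,\delta)\geqslant J(\theta)-\epsilon$ for all $\theta\in S$.*

These estimators may be arbitrarily bad outside $S$. If $S$ is a cone with minimax risk $r(S)<\operatorname{tr}W-2$ at $t=1$, rescaling shows that the assumption holds with $J\equiv\operatorname{tr}W-r(S)$.

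### 2.2 Finite-Sample Theory

**Theorem 1.** *There is a continuous nondecreasing function $\gamma$, not depending on $K$, $W$ or $S$, with*

$$
\gamma(x)=0\ \text{ for }x\leqslant2,\qquad \gamma(x)>0\ \text{ for }x>2,\qquad \gamma(x)\geqslant\max\{0.4x-2,\ x-68\},
$$

*such that the following hold under Assumption 1.*

*(a) Some generalized Bayes estimator has $s_1\geqslant0$ on $\mathbb R^K$ and $s_1\geqslant\gamma(J_0)$ on $S$.*

*(b) Some generalized Bayes estimator has $s_1\geqslant0$ on $\mathbb R^K$ and $s_1(\theta,\delta)\geqslant(1-68/J_0)J(\theta)$ for all $\theta\in S$.*

**Corollary 1.** *For every cone $S$, some generalized Bayes estimator has risk at most $\operatorname{tr}W$ on $\mathbb R^K$ and at most $r(S)+68$ on $S$.*

**Remark 1.** Part (b) applies to any given estimator $\delta_0$. The rule $\sqrt t\,\delta_0(X/\sqrt t)$ shows that Assumption 1 holds with $J(\theta)=\inf_{0<c\leqslant1}s_1(c\theta,\delta_0)$ and $S=\{J\geqslant J_0\}$. For instance, let $W=I_K$ and suppose the risk of $\delta_0$ is nondecreasing along rays. Then some minimax estimator has risk within 136 of that of $\delta_0$ wherever the latter is at most $K/2$.

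Neither the threshold nor the use of higher noise levels can be removed.

**Proposition 1.** *Let $W=I_K$. In each of the following cases, every estimator with $s_1\geqslant0$ on $\mathbb R^K$ has $\inf_Ss_1=0$.*

*(a) $S$ is a subspace of codimension 2. Here a saving of 2 is attainable on $S$ at every $t$.*

*(b) $S=L\mathbb Z^K$ for some $L>0$. Here the saving attainable on $S$ at $t=1$ tends to $K$ as $L\to\infty$.*

The best constant in Corollary 1 therefore lies between 2 and 68.

Theorem 1 comes from an inequality for the weighted Fisher information $\mathcal I_W(f)=4\int|\nabla\sqrt f|_W^2$, where $f\geqslant0$ need not integrate to one. For a finite measure $\mu$, Brown's identity states that

$$
\sup_\delta\int s_t(\theta,\delta)\,d\mu(\theta)=t\,\mathcal I_W(\mu*\varphi_t), \tag{1}
$$

and the supremum is attained by the posterior mean $x+t\nabla\log(\mu*\varphi_t)(x)$. Assumption 1 thus implies

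$$
t\,\mathcal I_W(\pi*\varphi_t)\geqslant\int J\,d\pi\quad\text{for all }t\geqslant1\text{ and all finitely supported probabilities }\pi\text{ on }S. \tag{2}
$$

Taking $\pi$ to be a point mass shows that $K\geqslant3$. Let $\mathcal D=\{\psi\in L^{2K/(K-2)}:\nabla\psi\in L^2\}$.

**Theorem 2.** *Let $0\preceq W\preceq I_K$, and suppose (2) holds with $J\geqslant J_0>2$. Then for every $\pi$ as in (2) and every $f\geqslant\pi*\varphi_1$ with $\sqrt f\in\mathcal D$,*

$$
\mathcal I_W(f)\geqslant\max\Big\{\gamma(J_0),\ \Big(1-\frac{68}{J_0}\Big)\int J\,d\pi\Big\}.
$$

In words, adding any amount of prior mass anywhere in $\mathbb R^K$ removes little of the saving guaranteed on $S$.

The proof minimizes Fisher information less a concave reward for exceeding $\pi*\varphi_t$. The first-order condition says that the minimizer has a small saving wherever it exceeds $\pi*\varphi_t$. A stability version of (2) then forces the ratio of the two densities to vary rapidly there. Rapid variation makes the minimum value fall as $t$ increases. If that value were too small at $t=1$, it would fall to $-\infty$, which Sobolev's inequality rules out. Sobolev's constant enters only through this contradiction, so the final bounds are free of dimension.

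## 3 Adaptive Laplace-Type Estimators

We return to the setting of GHLL. Let $\hat Q_n$ be a possibly nonsmooth objective on $\Theta\subset\mathbb R^K$, with $K$ fixed. Let $g_1,\dots,g_M$ be candidate constraints and $\phi$ a vector function of interest. For a prior density $\pi_0$, define

$$
p(\theta|\mathcal X_n)\propto\pi_0(\theta)\,e^{n\hat Q_n(\theta)-n\,\mathrm{penalty}_n(\theta)}1(\theta\in\Theta),\qquad \phi^*=\int\phi(\theta)\,p(\theta|\mathcal X_n)\,d\theta .
$$

The data distribution $P$ ranges over a class $\mathcal P$ and has parameter $\theta(P)$ and information matrix $H(P)$. Along a sequence $P_n$, the *asymptotic risk* is

$$
\rho=\lim_{c\to\infty}\limsup_{n\to\infty}E_{P_n}\min\{n|\phi^*-\phi(\theta(P_n))|^2,\ c\}.
$$

**Example 3.** Consider Example 5 of GHLL with unit variance and the constraint $\theta=0$. For $x=\sqrt n\bar X$, the adaptive $\ell_2$ posterior mean is $n^{-1/2}x^3/(x^2+\lambda_n^2)$, where $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. At $\theta_n=\lambda_n/\sqrt n$ its normalized error is $-\lambda_n/2+O_P(1)$. Hence $\rho=\infty$.

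### 3.1 Assumptions

The first assumption places no smoothness or rank condition on the constraints. An inequality $g\leqslant0$ is entered as $\max(g,0)=0$.

**Assumption 2.** *$\Theta$ is compact, $\pi_0$ is continuous and positive on $\Theta$, each $g_j$ is continuous, and $\phi$ is continuously differentiable on $\mathbb R^K$. The pairs $\xi(P)=(\theta(P),H(P))$ lie in a compact set $\Xi$ of pairs with $\theta$ interior to $\Theta$ and $H$ positive definite.*

The second asks for identification and local asymptotic normality along sequences, together with the information equality.

**Assumption 3.** *Let $P_n\in\mathcal P$ be any sequence with $\xi(P_n)\to\xi_0=(\theta_0,H_0)$, and write $\theta_n=\theta(P_n)$.*

*(a) For every $\epsilon>0$ there is $c>0$ such that $\sup_{|\theta-\theta_n|\geqslant\epsilon}\hat Q_n(\theta)\leqslant\hat Q_n(\theta_n)-c$ with probability tending to one.*

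*(b) There are random vectors $\Delta_n\xrightarrow{d}N(0,H_0)$ such that, for every $\epsilon_n\to0$,*

$$
\sup_{|h|\leqslant\epsilon_n\sqrt n}\frac{\big|n\hat Q_n(\theta_n+h/\sqrt n)-n\hat Q_n(\theta_n)-\Delta_n'h+\frac12h'H_0h\big|}{1+|h|^2}=o_P(1).
$$

### 3.2 Large-Sample Theory

Let $\Lambda_0=\partial\phi(\theta_0)/\partial\theta'$ and $V(\xi_0)=\Lambda_0H_0^{-1}\Lambda_0'$, and let $\lambda(\xi_0)$ be the largest eigenvalue of $V(\xi_0)$. The unpenalized posterior mean has asymptotic risk $\operatorname{tr}V(\xi_0)$. The oracle knows that the parameter lies in

$$
\bar\Theta(\theta_0)=\{\theta\in\Theta:\ g_j(\theta)=0\text{ for every }j\text{ with }g_j(\theta_0)=0\}.
$$

With $Z\sim N(0,I_K)$, its local minimax risk in the limiting Gaussian model is

$$
r(\xi_0)=\lim_{\epsilon\downarrow0}\ \limsup_{\sigma\downarrow0}\ \inf_T\ \sup_{\theta\in\bar\Theta(\theta_0),\,|\theta-\theta_0|<\epsilon}\sigma^{-2}E\big|T(\theta+\sigma H_0^{-1/2}Z)-\Lambda_0\theta\big|^2. \tag{3}
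$$

For smooth constraints of full rank, projecting onto them shows that $r(\xi_0)$ is at most the trace of the oracle variance in GHLL.

**Theorem 3.** *Under Assumptions 2 and 3, there is a sequence of data-dependent penalties with the following properties along every sequence $P_n\in\mathcal P$ with $\xi(P_n)\to\xi_0$.*

*(a) $\rho\leqslant\operatorname{tr}V(\xi_0)$.*

*(b) If $\theta(P_n)\in\bar\Theta(\theta_0)$ for all $n$ and $\lambda(\xi_0)>0$, then*

$$
\rho\leqslant\operatorname{tr}V(\xi_0)-\lambda(\xi_0)\,\gamma\!\left(\frac{\operatorname{tr}V(\xi_0)-r(\xi_0)}{\lambda(\xi_0)}\right)\leqslant r(\xi_0)+68\,\lambda(\xi_0).
$$

*Each penalty has the form $-\ell(\sqrt n\theta)/n$, where $\ell$ is drawn from a finite list of Lipschitz functions. The selection probabilities depend on the data only through the mean and covariance of the unpenalized quasi-posterior.*

Part (a) allows the constraints to be violated at any rate. Part (b) covers every fixed $P$, and also sequences that move along the true constraints, including sequences that approach a singular point.

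For the proof, we cover $\Xi$ by small balls. On a small piece of the constraint set, (3) controls low noise levels and a constant estimator controls high ones, so Theorem 2 applies. We then smooth the resulting prior until its logarithm is Lipschitz, which lets us pass to the Gaussian limit.

**Remark 2.** The theorem guarantees a strict gain when $\operatorname{tr}V-r>2\lambda$. This requires $\phi$ to have at least three components.

## 4 Conclusion

Under quadratic loss and the assumptions above, the Stein effect needs no linearity, smoothness or convexity of the constraint. All but a bounded part of the oracle's saving can be kept by an estimator that is never worse than the unconstrained one. Our results concern the existence and risk of such estimators. They do not address the cost of computing the penalties or the coverage of credible intervals. We do not know whether 68 can be lowered to 2.

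## A Commonly used symbols

| Symbol | Meaning |
|---|---|
| $s_t(\theta,\delta)$ | normalized risk saving at noise level $t$ |
| $\mathcal I_W(f)$ | weighted Fisher information of a function $f$ |
| $\mathcal I(Y)$, $\mathcal I(Y\mid U)$ | Fisher information matrix of the law of $Y$; its average over the conditional laws given $U$ |
| $m_t=\pi*\varphi_t$, $\bar J=\int J\,d\pi$ | marginal density and average oracle saving under $\pi$ |
| $b(\tau)=\tau^{-1}\log\frac{1+2\tau}{1+\tau}$ | satisfies $b(0+)=1$ and $b(1)>0.4$ |
| $\Psi'_+$ | upper right Dini derivative of $\Psi$ |

## B Proofs

We use three standard facts.

**(F1)** If $\int v^2dN(\theta,I_K)=1$, then $v^2dN(\theta,I_K)$ and $N(\theta,I_K)$ admit a coupling with mean squared distance at most $4\int|\nabla v|^2dN(\theta,I_K)$. This combines Talagrand (1996) and Gross (1975).

**(F2)** If $Y$ has finite second moments and $Z$ is an independent standard normal vector, the entropy of $Y+\sqrt sZ$ has derivative $\frac12\operatorname{tr}\mathcal I(Y+\sqrt sZ)$ in $s>0$. This is de Bruijn's identity (Stam, 1959).

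**(F3)** The Fisher information matrix is translation invariant and convex in the density. In particular, $\mathcal I_W(f*\varphi_s)\leqslant\mathcal I_W(f)$.

The first lemma shows that (2) survives smooth reweighting of the marginal density. For $W=I_K$ it is close to the regularizing estimate for gradient flows (Ambrosio et al., 2008, section 4.3). Bounding the effect of noisy side information by mutual information is a device familiar from El Alaoui and Montanari (2022).

**Lemma B.1.** *Assume (2) and $0\preceq W\preceq I_K$. Let $t\geqslant1$, and let $v\geqslant0$ satisfy $v\sqrt{m_t}\in H^1$ and $\int m_t|\nabla v|^2<\infty$. Then for every $\tau>0$,*

$$
b(\tau)J_0\int m_tv^2\leqslant t\,\mathcal I_W(m_tv^2)+\frac{4t}{\tau^2}\int m_t|\nabla v|^2 .
$$

**Proof.** Replacing $S$ by $S/\sqrt t$ preserves (2), so take $t=1$. By homogeneity, take $\int m_1v^2=1$. Define a new prior on $S$ by $\tilde\pi\{\theta\}=\pi\{\theta\}\int v^2dN(\theta,I_K)$. Applying (F1) at each atom gives a pair $Y\sim m_1v^2$ and $\tilde Y\sim\tilde\pi*\varphi_1$ with

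$$
E|\tilde Y-Y|^2\leqslant4\int m_1|\nabla v|^2 .
$$

With independent standard normal vectors $Z$ and $Z'$, put $Y_s=Y+\sqrt sZ$ and $U=\tilde Y-Y+\sqrt\tau Z'$. Then $Y_s+U\sim\tilde\pi*\varphi_{1+\tau+s}$. By (F3), both $\mathcal I(Y_s+U)$ and $\mathcal I(Y_s)$ are at most $\mathcal I(Y_s\mid U)$ in the matrix order. Applying (2) to $\tilde\pi$ and using $W\preceq I_K$,

$$
\frac{J_0}{1+\tau+s}\leqslant\operatorname{tr}\{W\mathcal I(Y_s\mid U)\}\leqslant\mathcal I_W(m_1v^2)+\operatorname{tr}\{\mathcal I(Y_s\mid U)-\mathcal I(Y_s)\}.
$$

By (F2), the last term is $-2$ times the $s$-derivative of the mutual information between $Y_s$ and $U$. This mutual information is nonnegative. By data processing it is at most the mutual information between $\tilde Y-Y$ and $U$, which is at most $E|\tilde Y-Y|^2/(2\tau)$. Integrate over $0<s<\tau$ and divide by $\tau$. ∎

Now let $W$ be positive definite and fix $\pi$. For $a>0$, $\beta\in(0,\frac12]$ and $\iota\in\{0,1\}$, define

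$$
F_t(f)=t\,\mathcal I_W(f)-\frac a\beta\int m_t^{1-\beta}f^\beta,\qquad \Psi(t)=\inf\{F_t(f):\sqrt f\in\mathcal D,\ f\geqslant\iota m_t\}.
$$

For a minimizer $f$ at time $t$, write $m=m_t$, $q=f/m$ and $v=(q^{\beta/2}-1)_+$, and set

$$
A=t\,\mathcal I_W(f),\qquad B=\int mq^\beta,\qquad \eta=\int mv^2,\qquad D=t\int_{q>1}mq^\beta|\nabla\log q|^2 .
$$

**Lemma B.2.** *Assume the conditions of Theorem 2, with $W$ positive definite. Minimizers exist, and $\Psi$ is lower semicontinuous and bounded below on $[1,\infty)$. At each $t\geqslant1$ and for each $\tau>0$,*

$$
t\,\Psi'_+(t)\leqslant A-\tfrac12a(1-\beta)D, \tag{4}
$$

$$
b(\tau)J_0\,\eta\leqslant a\int mv^2q^{\beta-1}+\big\{(1-\beta)^2+\beta^2/\tau^2\big\}D. \tag{5}
$$

*If $\iota=0$, then $A=aB$. If $\iota=1$ and $\beta=\frac12$, then*

$$
\bar J\leqslant\Psi(t)+2a+D+4a\eta. \tag{6}
$$

**Proof.** *Existence.* Let $p=K/(\beta(K-2))$, with conjugate exponent $p'$. Since $\pi$ has finite support,

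$$
\|m_t^{1-\beta}\|_{p'}\leqslant C\|\varphi_t^{1-\beta}\|_{p'}=C't^\beta .
$$

The inequalities of Hölder and Sobolev then give

$$
\int m_t^{1-\beta}f^\beta\leqslant C''\{t\,\mathcal I_W(f)\}^\beta, \tag{7}
$$

where $C''$ does not depend on $t$ or $f$. Hence $\Psi$ is bounded below. It is bounded above by $F_t(m_t)\leqslant K$.

Let $t_k\to t$, and take admissible $f_k$ with $F_{t_k}(f_k)\leqslant\Psi(t_k)+1/k$. By (7), $\sqrt{f_k}$ is bounded in $\mathcal D$. A subsequence converges weakly and almost everywhere to some $\sqrt f$, and $f$ is admissible at $t$. Along it, $f_k^\beta\to f^\beta$ weakly in $L^p$, while $m_{t_k}^{1-\beta}\to m_t^{1-\beta}$ in $L^{p'}$. Thus $F_t(f)\leqslant\liminf\Psi(t_k)$ along the subsequence. This proves lower semicontinuity, and taking $t_k=t$ proves existence. The minimizer is not zero, because $F_t(\epsilon m_t)<0$ for small $\epsilon$.

Finally, $D$ is finite. Indeed, $mq^\beta\leqslant f$ on $\{q>1\}$, $|\nabla\log m|\leqslant C(1+|x|)$, and $\int mq^\beta(1+|x|^2)<\infty$ by Hölder's inequality.

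*Proof of (4).* The function $f_s=f*\varphi_s$ is admissible at $t+s$, and $\mathcal I_W(f_s)\leqslant\mathcal I_W(f)$. Both $f_s$ and $m_{t+s}$ are positive solutions of the heat equation. Differentiating $G_s=m_{t+s}^{1-\beta}f_s^\beta$ gives

$$
\big(\partial_s-\tfrac12\Delta\big)G_s=\tfrac12\beta(1-\beta)\,G_s\,|\nabla\log(f_s/m_{t+s})|^2 .
$$

Integrate against a smooth cutoff of radius $R$. Since $\int G_s$ is bounded for $s\leqslant1$ by (7), the Laplacian term is $O(R^{-2})$ and disappears as $R\to\infty$. Also $f\in L^{K/(K-2)}$ and $\nabla f\in L^{K/(K-1)}$, so $f_s\to f$ and $\nabla f_s\to\nabla f$ almost everywhere as $s\downarrow0$. Fatou's lemma gives

$$
\liminf_{s\downarrow0}\frac1s\Big(\int G_s-B\Big)\geqslant\frac{\beta(1-\beta)D}{2t}.
$$

Combining this with $\Psi(t+s)\leqslant F_{t+s}(f_s)$ proves (4).

*First-order condition.* Write $\psi=\sqrt f$ and $u=\sqrt m$. If $\chi\in\mathcal D$ and $|\chi|\leqslant C(\psi-\iota u)$, then $(\psi+\epsilon\chi)^2$ is admissible for small $\epsilon$ of either sign. Differentiating at $\epsilon=0$, by dominated convergence,

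$$
4t\int\nabla\psi'W\nabla\chi=a\int mq^\beta\chi/\psi . \tag{8}
$$

When $\iota=0$, the choice $\chi=\psi$ gives $A=aB$. We will also use Picone's identity,

$$
|\nabla w|_W^2=\nabla\psi'W\nabla(w^2/\psi)+|\nabla w-(w/\psi)\nabla\psi|_W^2 . \tag{9}
$$

*Proof of (5).* Take $w=uv$. We have $4t\int m|\nabla v|^2=\beta^2D$, and the bounds above give $w\in H^1$. Since $0\leqslant w\leqslant(\psi-u)_+$, the function $\chi=w^2/\psi$ is allowed in (8). On $\{q>1\}$,

$$
\nabla w-(w/\psi)\nabla\psi=\tfrac12u\,(\beta q^{\beta/2}-v)\nabla\log q,\qquad |\beta q^{\beta/2}-v|\leqslant(1-\beta)q^{\beta/2}.
$$

Therefore (8) and (9) yield

$$
t\,\mathcal I_W(mv^2)\leqslant a\int mv^2q^{\beta-1}+(1-\beta)^2D .
$$

Lemma B.1 now gives (5).

*Proof of (6).* Here $q\geqslant1$. Take $w=u$ in (9) and $\chi=\psi-u^2/\psi$ in (8), noting that $0\leqslant\chi\leqslant2(\psi-u)$. This gives

$$
t\,\mathcal I_W(m)=A+t\int m|\nabla\log q|_W^2-a\int m\,(q^{1/2}-q^{-1/2}).
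$$

The left side is at least $\bar J$ by (2). The middle term is at most $D$, since $\nabla q=0$ almost everywhere on $\{q=1\}$. Moreover,

$$
q^{1/2}-q^{-1/2}=2(q^{1/2}-1)-(q^{1/4}-q^{-1/4})^2\geqslant2(q^{1/2}-1)-4v^2 .
$$

Since $\Psi(t)=A-2aB$, we obtain (6). ∎

**Proof of Theorem 2.** Replacing $W$ by $(1-\epsilon)W+\epsilon I_K$ preserves (2), and the conclusion passes to the limit as $\epsilon\downarrow0$. So assume that $W$ is positive definite. We use the following observation.

$$
\text{If }t\Psi'_+(t)\leqslant-\epsilon<0\text{ whenever }\Psi(t)\leqslant L,\text{ then }\Psi(1)>L. \tag{10}
$$

Otherwise, the set $\{t\geqslant1:\Psi(t)\leqslant L-\frac\epsilon2\log t\}$ contains 1, is closed by lower semicontinuity, and has no largest element. It is then unbounded, which contradicts the lower bound on $\Psi$.

*Step 1: the constant 68.* We may assume $J_0>68$. Take $\iota=1$, $\beta=\frac12$, $\tau=1$ and $a=J_0/6$. Then (5) gives $2.4\,a\eta\leqslant a\eta+D/2$, so $a\eta\leqslant5D/14$. Put $\zeta(t)=\bar J-\Psi(t)-2a$. By (6),

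$$
\zeta\leqslant17D/7 .
$$

Since $B-1=\int m(v^2+2v)\leqslant\frac12+3\eta$ and $a\leqslant\bar J/6$,

$$
A=\bar J-\zeta+2a(B-1)\leqslant\tfrac76\bar J-\zeta+\tfrac{15}7D .
$$

Substitute this into (4). Because $J_0/24>15/7$, whenever $\zeta\geqslant0$ we have

$$
t\Psi'_+\leqslant\tfrac76\bar J-\zeta-\Big(\frac{J_0}{24}-\frac{15}7\Big)\frac{7\zeta}{17}\leqslant\frac7{408}\big(68\bar J-J_0\zeta\big).
$$

By (10), $\zeta(1)\leqslant68\bar J/J_0$. Any $f\geqslant m_1$ satisfies $\int\sqrt{m_1f}\geqslant1$, and hence

$$
\mathcal I_W(f)\geqslant F_1(f)+2a\geqslant\Psi(1)+2a\geqslant(1-68/J_0)\bar J .
$$

*Step 2: the threshold 2.* Take $\iota=0$, so that $A=aB$ and $\Psi=-a(1-\beta)B/\beta$. Since $\beta\leqslant\frac12$, we have $v^2q^{\beta-1}\leqslant1$. Minkowski's inequality gives $\eta\geqslant(\sqrt B-1)_+^2$. Set

$$
\kappa=2(1-\beta)+\frac{2\beta^2}{\tau^2(1-\beta)} .
$$

Eliminating $D$ between (4) and (5),

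$$
t\Psi'_+\leqslant\frac a\kappa\Big\{\kappa B+a-b(\tau)J_0(\sqrt B-1)_+^2\Big\}.
$$

Suppose $b(\tau)J_0>\kappa$. The expression in braces then has a unique zero $B_0>1$, and it is negative and decreasing beyond $B_0$. By (10), $\Psi(1)\geqslant-a(1-\beta)B_0/\beta$. For $f\geqslant m_1$, evaluate $F_1$ at $B_0^{1/\beta}f$:

$$
-\frac{a(1-\beta)}\beta B_0\leqslant B_0^{1/\beta}\,\mathcal I_W(f)-\frac a\beta B_0 .
$$

It follows that

$$
\mathcal I_W(f)\geqslant aB_0^{1-1/\beta}. \tag{11}
$$

The right side depends only on $(J_0,a,\beta,\tau)$ and increases with $J_0$.

For $\beta=\frac12$ and $\tau=1$ we have $\kappa=2$. If $b(1)J_0>2$, then $a/B_0\to b(1)J_0-2$ as $a\to\infty$. In all cases, therefore, $\mathcal I_W(f)\geqslant0.4J_0-2$.

For $\beta=\tau^2$ and $\tau\downarrow0$ we have $b(\tau)\to1$ and $\kappa\to2$. So (11) gives a positive bound for every $J_0>2$. Let $c(J_0)$ be the supremum of the bounds in (11), capped at 1, and set $c=0$ on $(-\infty,2]$. The function

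$$
\gamma(x)=\max\Big\{0.4x-2,\ x-68,\ \int_{x-1}^xc(y)\,dy\Big\}
$$

has all the stated properties. ∎

The next lemma converts Fisher information bounds into priors. Part (a) is a version of the classical least favorable prior argument. In this lemma $W$ need not be normalized.

**Lemma B.3.** *Let $0\preceq W\preceq\bar wI_K$ and $\Gamma:\mathbb R^K\to[0,\infty)$. Suppose $\mathcal I_W(\mu*\varphi_1)\geqslant\int\Gamma\,d\mu$ for every finitely supported measure $\mu$.*

*(a) If $W$ is positive definite, some generalized Bayes estimator has $s_1\geqslant\Gamma$ everywhere.*

*(b) For each $\epsilon>0$ there is a function $\ell$, with Lipschitz constant bounded in terms of $(K,\bar w,\epsilon)$ alone, such that the posterior mean under the prior density $e^\ell$ has $s_1\geqslant\Gamma-\epsilon$ everywhere.*

**Proof.** (a) Choose increasing finite sets $T_k$ such that the points $(\theta,\Gamma(\theta))$ with $\theta\in\bigcup_kT_k$ are dense in the graph of $\Gamma$. Let $\mu_k$ minimize $\mathcal I_W(\mu*\varphi_1)-\int\Gamma\,d\mu$ over probabilities on $T_k$. Call the minimum $c_k\geqslant0$ and the Bayes rule $\delta_k$.

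For $\theta\in T_k$, mix $\mu_k$ with weight $\epsilon$ on $\theta$, and let $\delta_{k,\epsilon}$ be the resulting Bayes rule. By (1),

$$
c_k\leqslant(1-\epsilon)c_k+\epsilon\{s_1(\theta,\delta_{k,\epsilon})-\Gamma(\theta)\}.
$$

Letting $\epsilon\downarrow0$ shows that $s_1(\cdot,\delta_k)\geqslant\Gamma$ on $T_k$.

A posterior mean $\delta$ is the gradient of a convex function. Thus $d(x)=\delta(x)-x$ satisfies $d(y)'(y-x)\geqslant d(x)'(y-x)-|y-x|^2$. Averaging over the ball of radius $\frac12$ centered at $x+d(x)/(2|d(x)|)$ gives

$$
|d(x)|\leqslant2+C_K\int_{|y-x|\leqslant1}|d(y)|\,dy . \tag{12}
$$

Also, $s_1(\theta,\delta)\geqslant0$ implies $E_\theta|d(X)|_W^2\leqslant4\operatorname{tr}W$. Using one fixed $\theta\in T_1$, we see that the $\delta_k$ are uniformly bounded on compact sets.

Let $\nu_k$ be the probability proportional to $e^{-|\theta|^2/2}d\mu_k$. Its log moment generating function vanishes at zero and has gradient $\delta_k$, so these functions are uniformly bounded on compact sets. A subsequence of $\nu_k$ therefore converges weakly to some $\nu$, together with the moment generating functions and their gradients. Hence $\delta_k$ converges pointwise to the posterior mean $\delta$ under $d\mu=e^{|\theta|^2/2}d\nu$. Fatou's lemma gives $s_1(\cdot,\delta)\geqslant\Gamma$ on $\bigcup_kT_k$. Risk is lower semicontinuous in $\theta$, so the inequality holds everywhere.

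(b) Apply (a) with $W+\epsilon I_K/(2K)$. The resulting rule has saving at least $\Gamma-\epsilon/2$ under $W$. All constants below depend only on $(K,\bar w,\epsilon)$.

Write $f_\mu=\mu*\varphi_1$. Using the risk bound at $\theta=x$ in (12) gives $|\nabla\log f_\mu|\leqslant L_0$. The posterior law $\nu_x$ of $\theta-x$ given $X=x$ has moment generating function

$$
e^{|z|^2/2}f_\mu(x+z)/f_\mu(x)\leqslant e^{|z|^2/2+L_0|z|}.
$$

Its second moments are therefore bounded uniformly in $x$, and so is the Hessian of $\log f_\mu$.

For $\tau\in(0,1)$, let $e^\ell=\mu*\varphi_\tau$ and $c=(\tau^{-1}-1)/2$. Then

$$
\nabla\ell(x)=\frac{\int y\,e^{-c|y|^2}d\nu_x(y)}{\tau\int e^{-c|y|^2}d\nu_x(y)} .
$$

For fixed $\tau$ this is uniformly bounded, by Jensen's inequality in the denominator.

The posterior mean under $e^\ell$ is $x+\nabla\log(f_\mu*\varphi_\tau)(x)$. Its second term is an average of $\nabla\log f_\mu(x+\sqrt\tau Z)$, with weights proportional to $f_\mu(x+\sqrt\tau Z)/f_\mu(x)\in[e^{-L_0|Z|},e^{L_0|Z|}]$. This rule thus differs from $\delta$ by at most $C\sqrt\tau$ uniformly. Choose $\tau$ small enough that the risk increases by at most $\epsilon/2$. ∎

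**Proof of Theorem 1 and Corollary 1.** Let $\mu$ be finitely supported on $\mathbb R^K$. If $\mu(S)>0$, apply Theorem 2 with $\pi=\mu|_S/\mu(S)$ and $f=(\mu*\varphi_1)/\mu(S)$. This verifies the hypothesis of Lemma B.3 for $\Gamma=\gamma(J_0)1_S$ and for $\Gamma=(1-68/J_0)_+J1_S$; if $\mu(S)=0$ there is nothing to check. Lemma B.3(a) gives the theorem. For the corollary, use part (a) if $\operatorname{tr}W-r(S)>2$, and use $X$ otherwise. ∎

**Proof of Proposition 1.** The attainable savings come from projecting onto $S$. Now suppose $s_1\geqslant0$ everywhere and $s_1\geqslant c\geqslant0$ on $S$.

(a) Take $S=\mathbb R^{K-2}\times\{0\}$. Apply (1) to $N(0,RI_{K-2})\otimes\mu$, where $\mu$ is finitely supported on $\mathbb R^2$, and let $R\to\infty$. This gives $\mathcal I_{I_2}(\mu*\varphi_1)\geqslant c\,\mu\{0\}$. By Lemma B.3(a), some estimator in two dimensions has nonnegative saving everywhere and saving at least $c$ at zero. Since $X$ is admissible in two dimensions (Stein, 1956), $c=0$.

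(b) Let $\nu$ be counting measure on $S$, and put $d\mu=\varphi_R\,(d\theta+\epsilon\,d\nu)$ with $R\geqslant1$ and $0<\epsilon\leqslant1$. Then $\mu*\varphi_1=\varphi_{R+1}(1+\epsilon p_R)$, where

$$
p_R(x)=(\nu*\varphi_{R/(R+1)})\big(Rx/(R+1)\big).
$$

Both $p_R$ and $\nabla p_R$ are bounded uniformly in $R$ and $x$. So (1) gives $c\epsilon\int\varphi_R\,d\nu\leqslant C(R^{-1}+\epsilon^2)$. Letting $R\to\infty$ yields $cL^{-K}\leqslant C\epsilon$ for every such $\epsilon$. Hence $c=0$. ∎

**Proof of Theorem 3.** *Step 1: Lipschitz penalties.* For Lipschitz $\ell$, let $T(z;\ell,H)$ be the posterior mean of $h$ under the prior $e^{\ell(h)}$, given $z\sim N(h,H^{-1})$. For $\xi=(\theta,H)$ and $\Lambda=\partial\phi(\theta)/\partial\theta'$, put

$$
\mathcal R(\ell,\xi)=E|\Lambda T(H^{-1/2}Z;\ell,H)|^2 .
$$

If $\ell$ is $L$-Lipschitz, integration by parts gives $|T-z|\leqslant L\|H^{-1}\|$. Modulo constants, the $L$-Lipschitz functions are compact under locally uniform convergence. By dominated convergence, $\mathcal R$ is continuous on the product of this class with $\Xi$, and hence uniformly continuous.

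Along any sequence in Assumption 3, define

$$
\bar p_n(h)=\frac{\pi_0(\theta_n+h/\sqrt n)}{\pi_0(\theta_n)}\,e^{n\hat Q_n(\theta_n+h/\sqrt n)-n\hat Q_n(\theta_n)}\,1(\theta_n+h/\sqrt n\in\Theta).
$$

For every fixed $L$,

$$
\int e^{L|h|}\big|\bar p_n(h)-e^{\Delta_n'h-h'H_0h/2}\big|\,dh=o_P(1). \tag{13}
$$

To see this, split the integral as in Chernozhukov and Hong (2003). On bounded sets, use Assumption 3(b). On $|h|\leqslant\epsilon\sqrt n$, the same assumption gives $\bar p_n(h)\leqslant Ce^{\Delta_n'h-h'H_0h/4}$, with probability close to one for small $\epsilon$ and large $n$. On the remaining set, Assumption 3(a) bounds the contribution of $\bar p_n$ by $Cn^{K/2}e^{CL\sqrt n-cn}$.

By (13), the unpenalized posterior mean and the inverse of $n$ times the posterior covariance are consistent for $\xi_0$. So is a point $\tilde\xi$ of $\Xi$ nearest to this pair.

Next, $\sqrt n\{\phi(\theta_n+h/\sqrt n)-\phi(\theta_n)\}-\Lambda_0h$ is $O(|h|)$ on the support of $\bar p_n$ and tends to zero locally uniformly. For deterministic $L$-Lipschitz $\ell_n$ and the penalty $-\ell_n(\sqrt n\theta)/n$, (13) therefore gives

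$$
\sqrt n\{\phi^*-\phi(\theta_n)\}=\Lambda_0T\big(H_0^{-1}\Delta_n;\ \ell_n(\sqrt n\theta_n+\cdot),\ H_0\big)+o_P(1). \tag{14}
$$

*Step 2: local penalties.* Fix an integer $k$. Let $L_k$ be the Lipschitz bound in Lemma B.3(b) for $\epsilon=1/k$ and $\bar w=\sup_\Xi\lambda$, multiplied by $\sup_\Xi\|H^{1/2}\|$. For each $\xi=(\theta,H)\in\Xi$, choose $\epsilon_\xi\in(0,1/k]$ so that the following hold.

1. Any $g_j$ with $g_j(\theta)\neq0$ has no zero within $\epsilon_\xi$ of $\theta$.
2. Over $S_\xi=\{\vartheta\in\bar\Theta(\theta):|\vartheta-\theta|<\epsilon_\xi\}$, the normalized minimax risk in (3) is at most $r(\xi)+1/k$ for every $\sigma>0$.
3. $|\mathcal R(\ell,\xi')-\mathcal R(\ell,\xi)|\leqslant1/k$ for all $L_k$-Lipschitz $\ell$ and all $\xi'\in\Xi$ within $\epsilon_\xi$ of $\xi$.

For property 2, definition (3) supplies a radius that works for all $\sigma$ below some $\sigma_0$. Shrink it until $\|\Lambda\|^2\epsilon_\xi^2\leqslant\sigma_0^2/k$. The constant estimator $\Lambda\theta$ then handles $\sigma\geqslant\sigma_0$.

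Let $W=H^{-1/2}\Lambda'\Lambda H^{-1/2}$, which has trace $\operatorname{tr}V(\xi)$ and largest eigenvalue $\lambda(\xi)$. Define

$$
J_k(\xi)=\frac{\operatorname{tr}V(\xi)-r(\xi)-1/k}{\lambda(\xi)},\qquad \Gamma_k(\xi)=\lambda(\xi)\,\gamma(J_k(\xi)),
$$

with $\Gamma_k(\xi)=0$ if $\lambda(\xi)=0$. We claim that for each $n$ there is an $L_k$-Lipschitz $\ell_{\xi,n}$ such that, for all $\vartheta$,

$$
\mathcal R\big(\ell_{\xi,n}(\sqrt n\vartheta+\cdot),\xi\big)\leqslant\operatorname{tr}V(\xi)-\Gamma_k(\xi)1(\vartheta\in S_\xi)+1/k . \tag{15}
$$

If $\Gamma_k(\xi)=0$, take $\ell_{\xi,n}=0$. Otherwise $J_k(\xi)>2$. Bayes risk is at most minimax risk, so property 2 gives (2) for the set $\sqrt nH^{1/2}S_\xi$, the weight $W/\lambda(\xi)$, and $J\equiv J_k(\xi)$. Apply Theorem 2 as in the proof of Theorem 1, then Lemma B.3(b), and change variables by $H^{1/2}$. This gives (15).

Cover $\Xi$ by finitely many of the open balls of radius $\epsilon_\xi$, with centers $\xi_i=(\theta^i,H^i)$. Take a continuous partition of unity $\omega_i$ subordinate to this cover. Use the penalty $-\ell_{\xi_i,n}(\sqrt n\theta)/n$ with probability $\omega_i(\tilde\xi)$, and call the resulting estimator $\phi_k^*$. For all large $n$, uniformly in $P\in\mathcal P$,

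$$
E_P\min\{n|\phi_k^*-\phi(\theta(P))|^2,k\}\leqslant\sum_i\omega_i(\xi(P))\big\{\operatorname{tr}V(\xi_i)-\Gamma_k(\xi_i)1(\theta(P)\in S_{\xi_i})\big\}+\frac3k . \tag{16}
$$

If not, take a violating sequence $P_n$. Pass to a subsequence on which $\xi(P_n)\to\xi_0$ and each $\ell_{\xi_i,n}(\sqrt n\theta_n+\cdot)$ converges modulo constants to some $\ell_i$. By (14), the left side has upper limit at most $\sum_i\omega_i(\xi_0)\mathcal R(\ell_i,\xi_0)$. By (15) and property 3, the right side has lower limit at least this sum plus $1/k$. This is a contradiction.

*Step 3: the limit.* Choose $k_n\to\infty$ slowly enough that (16) holds with $k=k_n$ for all large $n$, and set $\phi^*=\phi^*_{k_n}$. Let $\xi(P_n)\to\xi_0$. The centers with $\omega_i(\xi(P_n))>0$ converge uniformly to $\xi_0$, so (16) proves (a).

For (b), suppose $\theta_n\in\bar\Theta(\theta_0)$, and consider any such center. A constraint that holds at $\theta_0$ holds at $\theta_n$, and hence at $\theta^i$ by property 1. A constraint that fails at $\theta_0$ fails at $\theta^i$ for large $n$, by continuity. Therefore $\bar\Theta(\theta^i)=\bar\Theta(\theta_0)$ and $\theta_n\in S_{\xi_i}$.

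It remains to show that $\limsup r(\xi_i)\leqslant r(\xi_0)$ along these centers. Fix $\epsilon,c>0$. For large $n$, small balls around $\theta^i$ lie within $\epsilon$ of $\theta_0$, and $(H^i)^{-1}\preceq(1+c)H_0^{-1}$. Given $Y\sim N(\vartheta,\sigma^2(H^i)^{-1})$, add independent noise to obtain $\tilde Y\sim N(\vartheta,(1+c)\sigma^2H_0^{-1})$. If $T$ is nearly minimax for $\Lambda_0\vartheta$ in the latter model, estimate $\Lambda_i\vartheta$ by

$$
E[T(\tilde Y)\mid Y]+(\Lambda_i-\Lambda_0)Y,
$$

where $\Lambda_i$ is the Jacobian of $\phi$ at $\theta^i$. Its normalized root risk is at most $\sqrt{1+c}$ times that of $T$, plus $O(\|\Lambda_i-\Lambda_0\|)$. Let $\sigma\downarrow0$, then $n\to\infty$, and then $c,\epsilon\downarrow0$ to obtain the claim.

Since $\gamma$ is continuous and nondecreasing, (16) now gives the first inequality in (b). The second follows from $\gamma(x)\geqslant x-68$. ∎
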